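# Data Value Estimation Without a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Data valuation scores each party's data by its contribution to a trained model, usually through a semivalue such as the Shapley value. When no server is trusted, everything a party sends must be differentially private (DP). *Which semivalues can still be estimated in this setting?* We study this question for arbitrary interactive protocols. For smooth, strongly convex models with $n$ parties and dimension $d\gtrsim\log n$, the minimax relative error is $\Theta(\tau)$ for the Banzhaf value, where $\tau=\sqrt{d/(n\epsilon^2)}$. For the Shapley value it is $\Theta(\tau+1/\log n)$, so Shapley valuation needs exponentially more parties than training the model does. The obstruction already appears in ridge regression, and on some tasks no protocol ranks parties by Shapley value better than a coin flip. We also locate the phase transitions of Beta Shapley and determine the error of every semivalue up to a factor $d^{1/4}\,\mathrm{polylog}\,n$.

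## 1 Introduction

Data values are used to price data and to reward the participants in collaborative learning. The standard choices are semivalues, including data Shapley (Ghorbani & Zou, 2019), Beta Shapley (Kwon & Zou, 2022) and data Banzhaf (Wang & Jia, 2023). Computing them requires data that its owners may be unwilling to show to anyone.

Zhou et al. (2024) asked whether private valuation is possible for general gradient-trained models without a trusted server. They showed that independent gradient noise makes a Monte Carlo estimate deteriorate as its budget grows, and they controlled a conditional variance by correlating the noise. As they note, this need not recover the non-private values. Their aim is to preserve the ranking better. This leaves the underlying question open: *can any protocol recover the values, or their ranking?*

The answer depends on the semivalue. A large random coalition behaves like the population, which can be learned from private averages. A small coalition depends on how particular parties' data fit together, and we show that this can remain invisible until the population is exponentially large. The Shapley value gives small coalitions enough weight for this to determine its error. Our contributions are as follows:

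- We prove that no interactive protocol beats chance at Shapley ranking on a smooth mean-estimation task, even though each party sees its own data (Prop. 5.1). We also prove error floors for ridge regression (Prop. 5.2) and for the G-Shapley framework used by Zhou et al. (Prop. 5.3).
- We find the minimax error, up to constants, for the Shapley, Banzhaf and leave-one-out (LOO) values, and for Beta Shapley outside one boundary case (Prop. 5.4).
- We give a single formula that governs every semivalue, and an estimator that nearly attains it (Prop. 5.5).

## 2 Related Work

Watson et al. (2022) and Wang et al. (2023) privatize data values with a trusted server, and Sim et al. (2023) treat Bayesian models. Fu et al. (2026) survey the obstacles to private valuation. Closest to our setting, Wang, Yang & Ma (2026) let each party evaluate a broadcast valuation rule on its own record. They treat threshold nearest-neighbor Shapley values in one round, and their lower bound fixes the reporting mechanism. We allow the same kind of output, but consider parametric models, all semivalues and all protocols.

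Approximating data values by influence functions is an established idea (Koh & Liang, 2017; Jia et al., 2019), and Tamine et al. (2026) study non-private Shapley asymptotics. Our base estimator is of this type. What is new is that it is minimax optimal for the standard semivalues.

Bell et al. (2020) and Ghazi et al. (2023) study pairwise statistics under local DP. Our hidden subspace adapts the hardness of parity in that model (Kasiviswanathan et al., 2011). We use the product structure of transcripts as in McGregor et al. (2010) and Duchi & Rogers (2019), and the inner-product argument of Chor & Goldreich (1988).

## 3 Preliminaries

### 3.1 Data Valuation

**Semivalues.** Let $\theta_S$ be the model trained on coalition $S\subseteq[n]$, and let $V$ be a utility. A probability vector $w=(w_1,\dots,w_n)$ defines the semivalue

$$\phi_j=\sum_{s=1}^n w_s\Delta_{j,s},\qquad \Delta_{j,s}=\mathbb E\big[V(\theta_{S\cup\{j\}})-V(\theta_S)\big],$$

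where $S$ is a uniform $(s-1)$-subset of $[n]\setminus\{j\}$. Shapley has $w_s=1/n$, Banzhaf has $w_s=2^{1-n}\binom{n-1}{s-1}$, and LOO has $w_n=1$. For $a,b>0$, Beta$(a,b)$ has

$$w_s=\binom{n-1}{s-1}\frac{\mathrm B(s-1+b,\,n-s+a)}{\mathrm B(a,b)} .$$

### 3.2 Differential Privacy Without a Trusted Server

Party $i$ holds an input $z_i$, which may be a data point or a dataset. The parties and the server exchange messages for any finite number of rounds. Each message depends on the earlier messages and on its sender's input and randomness. Let $\Pi$ be the transcript, including any public randomness.

**Definition 3.1.** A protocol is $(\epsilon,\delta)$-DP if $\Pr_z(\Pi\in E)\le e^\epsilon\Pr_{z'}(\Pi\in E)+\delta$ for all events $E$ and all input tuples $z,z'$ that differ at one party.

When inputs come from a finite set, as in all our lower bounds, grouping the message probabilities by sender shows that $\Pi$ has a density of the form

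$$p(\pi\mid z)=\prod_{i=1}^n A_i(\pi,z_i).\tag{1}$$

## 4 Settings and Problem Statement

**Settings.** Fix $\kappa\ge3$. A *task* consists of public losses $\ell_z$ and a public utility $V$ on $\mathbb R^d$ such that:

- **A1.** $I\preceq\nabla^2\ell_z\preceq\kappa I$, the Hessian is $\kappa$-Lipschitz in operator norm, and $\|\nabla\ell_z(0)\|\le1$.
- **A2.** $\nabla V$ is $1$-Lipschitz and $\|\nabla V(0)\|\le1$.

We set $\theta_S=\arg\min_\theta\sum_{i\in S}\ell_{z_i}(\theta)$ and $\theta_\emptyset=0$. Marginal contributions at size $s$ are $O(1/s)$, so we define

$$\Lambda=\sum_s\frac{w_s}{s},\qquad \nu_s=\frac{w_s}{s\Lambda},\qquad \tau=\sqrt{\frac d{n\epsilon^2}}.$$

Here $\Lambda$ is the scale of the values, and $\nu$ describes how that scale is divided among coalition sizes.

Our estimators work with $\xi=(\theta,v)\in K=\{\|\theta\|\le1,\ \|v\|\le2\}$ and the maps

$$T_z(\xi)=\Big(\theta-\tfrac1\kappa\nabla\ell_z(\theta),\ \ v-\tfrac1\kappa\big(\nabla^2\ell_z(\theta)v-\nabla V(\theta)\big)\Big),\qquad F_z(\xi)=-\langle v,\nabla\ell_z(\theta)\rangle .$$

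Write $T_S$ for the average of $T_{z_i}$ over $i\in S$, and $T=T_{[n]}$. Party $j$ can compute $\Delta_{j,1}$ by itself.

> **Algorithm 1 (base estimator and variant).**
>
> 1. Approximate the fixed point of $T$ by $\hat\xi\in K$, using $O(\log n)$ rounds of private averaging.
> 2. **Base estimator.** Party $j$ outputs $\psi_j=w_1\Delta_{j,1}+(\Lambda-w_1)F_{z_j}(\hat\xi)$.
> 3. **Variant.**
>    - Privately compute an estimate $\hat\Sigma$ of the second-moment matrix of the vectors $T_{z_i}(\hat\xi)-\hat\xi$.
>    - For each $r=2,4,8,\dots$ with $\nu([r,2r))>0$, draw $r$ sizes $s$ from $\nu$ restricted to $[r,2r)$. For each, draw $h\sim\mathcal N(0,\hat\Sigma/s)$.
>    - Privately solve $\xi_h=\mathrm{Proj}_K(T(\xi_h)+h)$ for all $h$ at once.
>    - Party $j$ outputs $\psi_j=w_1\Delta_{j,1}+\Lambda\sum_r\nu([r,2r))\bar F_r$, where $\bar F_r$ averages $F_{z_j}$ over the solutions in group $r$.

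**Problem Statement.** An estimate $\psi_j$ may be any randomized function of $(\Pi,z_j)$. We study the minimax relative error

$$\mathcal E(w)=\sup_{\text{tasks}}\ \inf_{\text{DP protocols},\,\psi}\ \sup_{z_1,\dots,z_n}\ \max_j\ \frac{\mathbb E|\psi_j-\phi_j|}{\Lambda}.$$

Throughout, $\epsilon\le1$, $\delta\le n^{-2}$, and $n$ exceeds a constant. Constants $c,C$ and those in asymptotic notation depend only on $\kappa$ and, where relevant, on $a,b$.

**Remark.** Letting $\psi_j$ use $z_j$ strengthens our lower bounds, which also cover estimates computed by the server. They are caused by the privacy of the *other* parties.

## 5 Approach and Theoretical Results

Table 1 collects the rates. The proofs are in App. C.

**Table 1.** Minimax relative error for $\delta=0$ and $C\log n\le d\le n\epsilon^2$.

| Semivalue | $\mathcal E(w)$ |
|---|---|
| Beta$(a,b)$, $b<1$ | $\Theta(1)$ |
| Shapley and Beta$(a,1)$ | $\Theta(\tau+1/\log n)$ |
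| Beta$(a,b)$, $1<b<3/2$ | $\Theta(\tau+n^{1-b})$ |
| Banzhaf, LOO, and Beta$(a,b)$ with $b>3/2$ | $\Theta(\tau)$ |

### 5.1 Small Coalitions Are Invisible to Every Protocol

We give each party a label in a symplectic space over $\mathbb F_2$ and reward pairs whose labels are not orthogonal. Half of the parties draw their labels from a hidden subspace in which all pairs are orthogonal. Two exposed labels would reveal something about this structure, but a private transcript does not.

**Proposition 5.1 (Ranking at Chance).** Let $d\ge C\log n$. There are a task with $\ell_z(\theta)=\frac12\|\theta-z\|^2$, a constant $c>0$, and a distribution over inputs and sets $A$ of $\lfloor n/2\rfloor$ parties, with the following properties.

1. With probability $1-o(1)$, every Shapley value in $A$ is $(c+o(1))/n$, and every other one is $-(c+o(1))/n$.
2. For every $(\epsilon,\delta)$-DP protocol and uniform $j\in A$, $j'\notin A$, we have $\Pr(\psi_j>\psi_{j'})\le\frac12+O(1/n)$.

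Moreover, $\mathcal E(w)=\Omega(\nu_2)$ for every semivalue.

The utility in Prop. 5.1 is constructed for the purpose. The next result uses a standard model and a standard utility.

**Proposition 5.2 (Ridge Regression).** Let $\log^2n\le d\le n$. Suppose each input is a dataset $(X,y)$ with loss $\frac12\|X\theta-y\|^2+\frac12\|\theta\|^2$ satisfying A1. There is one test point such that, with its negated squared loss as $V$, every $(\epsilon,\delta)$-DP protocol has worst-case relative Shapley error

$$\Omega\big(n^{-C/\log d}/\log n\big).$$

No polynomial rate in $n$ is therefore possible. For $d=n^\beta$ with fixed $\beta\in(0,1)$ and fixed $\epsilon$, this bound and Prop. 5.4 give the exact order $1/\log n$.

G-Shapley replaces retraining by one gradient pass over a randomly ordered coalition, with party $j$ last. Its values have scale $\alpha$, the step size. A constant step keeps only about $1/\alpha$ parties in the model's memory, so even large coalitions behave like small ones.

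**Proposition 5.3 (G-Shapley).** Let $d\ge C\log n$, $0<\alpha\le\frac12$ and $\sum_{s>\lceil1/\alpha\rceil}w_s\ge\frac12$. Consider one pass from $0$ with step $\alpha$ on the loss $\frac12\|\theta-z\|^2$. For some $V$ satisfying A2, every $(\epsilon,\delta)$-DP protocol has, in the worst case,

$$\mathbb E|\psi_j-\phi_j|/\alpha=\Omega\Big(\min\big\{\sqrt\alpha,\ \alpha\sqrt{d/\log n}\big\}\Big).$$

At a fixed step size, this floor holds for every evaluation budget, noise correlation and burn-in rule.

### 5.2 Influence Functions Are Optimal for the Standard Semivalues

At the fixed point of $T$, the quantity $F_z$ is the influence of $z$ on the utility. The base estimator uses it in place of $s\Delta_{j,s}$ for every $s\ge2$.

**Proposition 5.4 (Base Estimator).** Let $\delta=0$ and $C\log n\le d\le n\epsilon^2$. Then

$$c\Big(\nu_2+\tau\sum_{s\ge C/\tau}\nu_s\Big)\ \le\ \mathcal E(w)\ \le\ C\sum_{s\ge2}\nu_s\big(\tau+s^{-1/2}\big).$$

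The base estimator attains the upper bound, and the two bounds give Table 1.

For relative error $\zeta$, Banzhaf needs $O(d/(\epsilon\zeta)^2)$ parties. By Prop. 5.1, Shapley needs $\exp(\Omega(\min\{d,1/\zeta\}))$. The same is true of Beta$(4,1)$ and Beta$(16,1)$, which Zhou et al. use in their experiments. A trusted server needs only polynomially many parties (App. B).

### 5.3 Gaussian Coalitions Nearly Settle Every Semivalue

The base estimator ignores how a coalition fluctuates around the population. For $s\gg d$, this fluctuation is nearly Gaussian, and the variant simulates it.

Each simulated coalition moves the fixed point by only $O(s^{-1/2})$. Consequently, $s$ such simulations together cost no more privacy than a constant number of ordinary solves.

**Proposition 5.5 (All Semivalues).** Under the conditions of Prop. 5.4, define

$$\mathcal R(w)=\sum_{s\ge2}\nu_s\left(\tau+\min\Big\{\frac1{\sqrt s},\frac{\sqrt d}{s}\Big\}\right).$$

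For every semivalue,

$$\frac{c\,\mathcal R(w)}{\log^{3/2}n}\ \le\ \mathcal E(w)\ \le\ Cd^{1/4}\log n\cdot\mathcal R(w).$$

The variant attains the upper bound.

When $d=n^{o(1)}$, this determines every semivalue's error up to $n^{o(1)}$. For example, discarding coalitions smaller than $\sqrt n$ gives a semivalue with error at most $\tau n^{o(1)}$.

## 6 Conclusion, Limitations, and Future Works

Without a trusted server, the weight that a semivalue gives to small coalitions determines how well it can be estimated. The Banzhaf value has a parametric rate, whereas the Shapley value has a logarithmic one under every protocol.

These are worst-case results, and we report no experiments. The upper bounds require strong convexity. The lower bounds require $d\gtrsim\log n$, protect each party's whole input, and do not cover cryptographic protocols. The lower bound of order $\tau$ is proved only for $\delta=0$. We have not closed the gap in Prop. 5.5, or the logarithmic gap at $b=3/2$. It would also be useful to find checkable conditions on a task that make small coalitions learnable.

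## References

- Bell, Bellet, Gascón, Kulkarni. Private protocols for U-statistics in the local model and beyond. AISTATS, 2020.
- Chor, Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.
- Duchi, Jordan, Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
- Duchi, Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
- Fu, Wang, Chandrasekaran. Challenges in enabling private data valuation. arXiv:2603.00342, 2026.
- Ghazi, Kamath, Kumar, Manurangsi, Sealfon. On computing pairwise statistics with local differential privacy. NeurIPS, 2023.
- Ghorbani, Zou. Data Shapley: Equitable valuation of data for machine learning. ICML, 2019.
- Jia et al. Towards efficient data valuation based on the Shapley value. AISTATS, 2019.
- Kasiviswanathan, Lee, Nissim, Raskhodnikova, Smith. What can we learn privately? SIAM J. Comput., 2011.
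- Koh, Liang. Understanding black-box predictions via influence functions. ICML, 2017.
- Kwon, Zou. Beta Shapley: A unified and noise-reduced data valuation framework for machine learning. AISTATS, 2022.
- Lasry, Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.
- McGregor, Mironov, Pitassi, Reingold, Talwar, Vadhan. The limits of two-party differential privacy. FOCS, 2010.
- Sim et al. Incentives in private collaborative machine learning. NeurIPS, 2023.
- Tamine, Heymann, Vono, Loiseau. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374, 2026.
- Wang, Jia. Data Banzhaf: A robust data valuation framework for machine learning. AISTATS, 2023.
- Wang, Yang, Ma. Value before disclosure: Data valuation under local differential privacy. arXiv:2612.20504, 2026.
- Wang, Zhu, Wang, Jia, Mittal. Threshold KNN-Shapley: A linear-time and privacy-friendly approach to data valuation. NeurIPS, 2023.
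- Watson, Andreeva, Yang, Sarkar. Differentially private Shapley values for data evaluation. Preprint, 2022.
- Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. Probab. Theory Relat. Fields, 2018.
- Zhou, Xu, Rus, Low. Data value estimation on private gradients. arXiv:2412.17008, 2024.

# Appendix

## A Table of Notations

| Notation | Meaning |
|---|---|
| $\lvert\xi\rvert$ | The norm $(\lVert\theta\rVert^2+\lVert v\rVert^2/(6\kappa)^2)^{1/2}$ |
| $\rho$ | $1-1/(2\kappa)$ |
| $\xi_S,\ \xi^*$ | Fixed points of $T_S$ and $T$ |
| $y_i,\ h_S$ | $T_{z_i}(\xi^*)-\xi^*$, and its average over $S$ |
| $\mathcal W_1,\ \mathcal W_2$ | Wasserstein distances |

Projections, covariances and private averages involving $\xi$ use coordinates in which $|\cdot|$ is Euclidean.

## B Additional Discussions

**Comparison with a trusted server.** By Lemma C.1(c), changing $z_i$ moves $(\phi_j)_{j\ne i}$ by $O(\Lambda/\sqrt n)$ in Euclidean norm. A trusted server can therefore send each party its own value through the Gaussian mechanism. For $\delta>0$, the joint view of all parties other than $i$ is then $(\epsilon,\delta)$-DP in $z_i$. The relative error is $O(\sqrt{\log(1/\delta)/(n\epsilon^2)})$ for every semivalue. Watson et al. (2022) use stability in a similar way.

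## C Proofs and Additional Results

### C.1 Useful Lemmas

We repeatedly use the following fact. If two $\rho$-contractions differ by at most $\beta$ at the fixed point of one, their fixed points are within $\beta/(1-\rho)$.

**Lemma C.1 (Marginal Contributions).**

(a) $T_z$ is a $\rho$-contraction of $K$. On $K$, $F_z$ is bounded and Lipschitz with constants $O(1)$.

(b) For $s\ge2$ and a uniform $s$-subset $S$ of $[n]$,
$$s\Delta_{j,s}=\mathbb EF_{z_j}(\xi_S)+O(1/s),\qquad \mathbb E|\xi_S-\xi^*|^2=O(1/s).$$

(c) $|\phi_j|=O(\Lambda)$, and replacing one $z_i$ with $i\neq j$ changes $\phi_j$ by $O(\Lambda/n)$.

*Proof.* (a) We have $\|I-\nabla^2\ell_z/\kappa\|\le1-1/\kappa$, and $\|\nabla V\|\le2$ on the unit ball. With $\|\nabla\ell_z(0)\|\le1$, this gives $T_z(K)\subseteq K$. Differences of two points transform as

$$\|\Delta\theta'\|\le(1-\tfrac1\kappa)\|\Delta\theta\|,\qquad \|\Delta v'\|\le(1-\tfrac1\kappa)\|\Delta v\|+3\|\Delta\theta\|.$$

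Hence $|\Delta\xi'|\le(1-\frac1\kappa+\frac3{6\kappa})|\Delta\xi|=\rho|\Delta\xi|$. The claim about $F_z$ follows from A1.

(b) The fixed point is $\xi_S=(\theta_S,H_S^{-1}\nabla V(\theta_S))$, where $H_S$ is the average Hessian at $\theta_S$. Let $|S'|=s-1$ with $j\notin S'$, and put $\theta^+=\theta_{S'\cup\{j\}}$.

The average gradient of $S'$ at $\theta^+$ equals $-\nabla\ell_{z_j}(\theta^+)/(s-1)$. Strong convexity gives $\|\theta^+-\theta_{S'}\|=O(1/s)$, and Taylor expansion gives

$$H_{S'}(\theta^+-\theta_{S'})=-\nabla\ell_{z_j}(\theta_{S'})/s+O(s^{-2}).$$

Consequently,

$$V(\theta^+)-V(\theta_{S'})=F_{z_j}(\xi_{S'})/s+O(s^{-2}).\tag{2}$$

From a uniform $s$-subset $S$, delete $j$ if it is present, and a uniform member otherwise. This produces a uniform $S'$ with $|\xi_S-\xi_{S'}|=O(1/s)$, which proves the first claim. For the second, $|\xi_S-\xi^*|\le|h_S|/(1-\rho)$, and the $y_i$ are bounded with sum zero.

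(c) The first claim follows from (2) and $|\Delta_{j,1}|\le2$. For the second, $i\in S'$ with probability $(s-1)/(n-1)$, and in that event (2) changes by $O(s^{-2})$. ∎

**Lemma C.2 (Private Solves).**

(a) Suppose each party holds a vector of norm at most a public $M$. An $\epsilon$-DP protocol gives an unbiased estimate of their mean with covariance at most $CM^2I/(n\epsilon^2)$.

(b) Consider several $\rho$-contractions $\xi\mapsto\mathrm{Proj}_{K'}(b+\frac1n\sum_ia_i(\xi))$, each on a public closed convex set $K'\subseteq K$, where $b$ is public and party $i$ knows $a_i$. Suppose each party's vectors, concatenated over these maps, always have norm at most $M$. An $\epsilon$-DP protocol approximates all the fixed points, each with root mean squared error $O(M\tau+1/n)$.

*Proof.* (a) We use a Gaussian form of the randomizer of Duchi et al. (2018). A party holding $a$ draws $g\sim\mathcal N(0,I)$ and a sign $\chi$ with

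$$\mathbb E[\chi\mid g]=\tanh(\epsilon/2)\,(\|a\|/M)\,\mathrm{sgn}\langle g,a\rangle .$$

It sends $M\sqrt{\pi/2}\coth(\epsilon/2)\chi g$. The likelihood ratios of $(g,\chi)$ are at most $e^\epsilon$. The message has mean $a$ and second moment $\frac\pi2M^2\coth^2(\epsilon/2)I$. The server averages the messages.

(b) Iterate the maps for $k=\lceil\log n/\log(1/\rho)\rceil$ rounds. In round $t$, apply (a) to the concatenated vectors with budget $\epsilon_t=(1-\sqrt\rho)\rho^{(k-t)/2}\epsilon$. These budgets sum to at most $\epsilon$. Each final error is at most

$$C\rho^k+C\sum_{t\le k}\rho^{k-t}M\sqrt{d/n}\,/\epsilon_t=O(1/n+M\tau).\qquad∎$$

**Labels.** Equip $\mathbb F_2^{2q}$ with the symplectic form $[x,x']=\sum_{l\le q}(x_{2l-1}x'_{2l}+x_{2l}x'_{2l-1})$. Two labels *conflict* if $[x,x']=1$. The matrix $((-1)^{[x,x']})$ has orthogonal rows and operator norm $2^q$.

Let $W$ be uniform among the subspaces with $W=W^\perp$. It has $2^q$ elements and contains no conflicting pair. For $J\subseteq[n]$, define $\mathbb P_J$ by drawing $W$ and then independent labels $x_i$, uniform on $W$ for $i\in J$ and uniform on $\mathbb F_2^{2q}$ otherwise.

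Each party will form its input from its label and private randomness. The protocol then remains DP, and satisfies (1), as a function of the labels.

**Lemma C.3 (Hidden Subspace).** Let $q\ge2$ and $\eta=2ne^\epsilon\delta+4ne^{2\epsilon}2^{-q/2}$. For every $(\epsilon,\delta)$-DP protocol, each of the following has laws within total variation $\eta$ under $\mathbb P_J$ and $\mathbb P_\emptyset$:

(a) the pair $(W,\Pi)$;

(b) the pair $(\Pi,(x_i)_{i\in I})$, for any $I$ with $|I\cap J|\le1$.

*Proof.* Condition on all labels being nonzero. This costs at most $2n2^{-q}$ and leaves $W$ uniform. For a function $f$ on nonzero labels, write $f(W)$ for its average over $W\setminus\{0\}$. We first show that

$$\mathbb E_W\big(f(W)-\mathbb Ef\big)^2\le4\cdot2^{-q}\,\mathbb Ef^2.\tag{3}$$

We may assume $\mathbb Ef=0$. Two independent draws from $W\setminus\{0\}$ coincide with probability $1/(2^q-1)$. Otherwise, by Witt's extension theorem, they are uniform among the $(4^q-1)(2^{2q-1}-2)$ ordered pairs of distinct, nonzero, orthogonal labels. The sum of $f(x)f(x')$ over these pairs is

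$$\tfrac12\sum_{x,x'}f(x)f(x')(-1)^{[x,x']}-\sum_xf(x)^2\le(2^{q-1}-1)\sum_xf(x)^2 .$$

The left side of (3) is thus at most $(\frac1{2^q-1}+\frac1{2^q+2})\mathbb Ef^2$, which proves (3).

Now put $f_i(x)=A_i(\Pi,x)/\mathbb E_{x'}A_i(\Pi,x')$. Under $\mathbb P_\emptyset$, this is the density of $\Pi$ given $x_i=x$ relative to the law of $\Pi$. DP therefore gives $\mathbb E_\Pi\mathbb E_x(f_i(x)-e^\epsilon)_+\le\delta$.

The truncation $\min(f_i,e^\epsilon)$ has second moment at most $e^\epsilon$. Applying (3) to it, with $W$ independent of $\Pi$, gives

$$\mathbb E(1-f_i(W))_+\le\beta:=\delta+2e^{\epsilon/2}2^{-q/2}.$$

By (1), the likelihood ratio in (a) is $\prod_{i\in J}f_i(W)$. Since $(1-\prod a_i)_+\le\sum(1-a_i)_+$ for $a_i\ge0$, the distance in (a) is at most $n\beta$.

For (b), it suffices to take $I=J^c\cup\{j\}$ with $j\in J$. The distance is then $\mathbb E_\emptyset\, g(x_j,\Pi)$, where

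$$g(x,\Pi)=\Big(1-\mathbb E_{W\ni x}\prod_{i\in J\setminus\{j\}}f_i(W)\Big)_+\in[0,1].$$

DP for party $j$ bounds this by $e^\epsilon\,\mathbb Eg(x',\Pi)+\delta$, where $x'$ is an independent uniform nonzero label. A uniform $W$ containing $x'$ is uniform and independent of $\Pi$. By convexity, the distance is at most $e^\epsilon n\beta+\delta$. ∎

Whenever $q\ge8\log_2n$, we have $\eta=O(1/n)$. We also fix unit vectors $u_x\in\mathbb R^{C_0q}$, one per label, with $|\langle u_x,u_{x'}\rangle|\le0.01$ for $x\ne x'$. Normalized random sign vectors provide these for an absolute integer $C_0$, by Hoeffding's inequality and a union bound. Unused coordinates are padded with zeros.

The next lemma supplies a smooth utility that detects conflicts at every scale. Write $\theta=(t,\omega)$ with $\omega=(\omega_1,\dots,\omega_B)$ and $\omega_b\in\mathbb R^{1+C_0q}$. A *record with label $x$ in block $b$* equals $(1,u_x)/\sqrt2$ in block $b$ and zero elsewhere. On one block, define

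$$\lambda_x(m,u)=\sqrt2\,\big(\langle u,u_x\rangle-0.01m\big).$$

This functional has norm at most $3/2$. It equals $0.99$ on a record with label $x$ and lies in $[-0.02,0]$ on all other records.

Let $\mathcal K$ be the closed set of $\omega$ such that $\min\{\lambda_x(\omega_b),\lambda_{x'}(\omega_b)\}\le0$ for every block and every conflicting pair. It contains every nonnegative combination of records whose labels do not conflict. The distance $D(\omega)$ to $\mathcal K$ satisfies

$$D(\omega)^2\ge\frac49\sum_{b=1}^B\ \max_{[x,x']=1}\ \min\{\lambda_x(\omega_b),\lambda_{x'}(\omega_b)\}_+^2 .\tag{4}$$

**Lemma C.4 (Conflict Utility).** Some $V$ satisfying A2 vanishes whenever $t=0$ or $\omega\in\mathcal K$, and satisfies $V(t,\omega)\ge c\,tD^2/(t+D)$ for $t>0$.

*Proof.* Following Lasry & Lions (1986), let $G(\omega)=\sup_y\{D(y)^2-2\|\omega-y\|^2\}$. Since $D$ is $1$-Lipschitz, $D^2\le G\le2D^2$.

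The function $G+2\|\omega\|^2$ is a supremum of affine functions, so it is convex. The function

$$G-2\|\omega\|^2=\sup_y\big\{(D(y)^2-\|y\|^2)-\|y-2\omega\|^2\big\}$$

is concave, because the expression in braces is jointly concave. Thus $\nabla G$ is $4$-Lipschitz, and $G\ge0$ implies $\|\nabla G\|^2\le8G$.

Set $V=c\,\Phi(t,G)$, where $\Phi(t,g)=tg/\sqrt{t^2+g}$ and $\Phi(0,0)=0$. With $R=\sqrt{t^2+G}$, homogeneity gives $|\partial_t^i\partial_g^l\Phi|\le CR^{2-i-2l}$ for $i+l\le2$.

By the chain rule, $\nabla V$ is locally $Cc$-Lipschitz where $R>0$. Also $R$ is Lipschitz, $|V|\le cR^2$ and $\|\nabla V\|\le CcR$. So $\nabla V$ vanishes where $R=0$ and is globally $Cc$-Lipschitz. A small $c$ gives A2. The remaining claims hold because $\Phi$ increases in $g$ for $t>0$ and $D^2\le G\le2D^2$. ∎

**Lemma C.5 (Short Memory).** Let $d\ge C\log n$ and $r\ge2$. Consider a learner that outputs a combination of a coalition's inputs. Suppose the coefficients are nonnegative, sum to at most $1$, and depend only on the coalition's size and the members' positions.

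Let $\mathcal S$ be a set of sizes at which the last member $j$ and at least $r$ others have coefficients in $[\frac1{8r},\frac2r]$. For some $V$ satisfying A2, every DP protocol has, on some inputs in the unit ball,

$$\mathbb E|\psi_j-\phi_j|\ge c\,w(\mathcal S)\sqrt{\min\{r,d/\log n\}}\,/\,r^2 .$$

*Proof.* Take $q=\lceil8\log_2n\rceil$, $B=\min\{r,\lfloor(d-1)/(1+C_0q)\rfloor\}$, and $V$ from Lemma C.4. Party $j$ holds $(t,\omega)=(1,0)$. Every other party places its record in block $b$ with probability $1/(2r)$ for each $b$, and otherwise holds $0$.

Coalitions without $j$ have utility zero, so all marginal contributions of $j$ are nonnegative. Under $\mathbb P_{[n]}$ there are no conflicts, and $\phi_j=0$.

Now work under $\mathbb P_\emptyset$. Fix an ordered coalition ending in $j$ with size in $\mathcal S$, and designate $r$ other members as in the statement. Call a block *good* if it contains exactly two designated members, their labels conflict, and its other members have total coefficient at most $1/r$.

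The first condition has probability at least $1/32$. Given the first, the second has probability at least $1/3$. Independently, the third has probability at least $1/2$ by Markov's inequality. So the fraction $\gamma\in[0,1]$ of good blocks has mean at least $c_1=1/192$.

In a good block, both relevant functionals are at least $\frac{0.99}{8r}-0.02\cdot\frac3r\ge\frac1{16r}$. By (4), $D\ge\sqrt{\gamma B}/(24r)$. Lemma C.4 then bounds the marginal contribution below by $c\gamma\sqrt B/r^2$.

The weighted average of $\gamma$ over these coalitions also lies in $[0,1]$ and has mean at least $c_1$. Hence, with probability at least $c_1/2$,

$$\phi_j\ge\Gamma:=c\,w(\mathcal S)\sqrt B/r^2.$$

By Lemma C.3, the event $\psi_j\ge\Gamma/2$ has the same probability under both laws, up to $O(1/n)$. The two probabilities of an error of at least $\Gamma/2$ therefore sum to at least $c_1/2-O(1/n)$. ∎

### C.2 Proof of Proposition 5.1

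Take $q=\lceil8\log_2n\rceil$ and $z_i=u_{x_i}$, so that $\theta_S$ is the coalition mean. For a conflicting pair, let $m_{xx'}=(u_x+u_{x'})/2$. Its inner products with $u_x$ and $u_{x'}$ are at least $0.495$.

Consider any other set of distinct labels. It either omits one of $x,x'$ or has at least three members. One of the two inner products of its mean is then at most $1/3+0.01$, so that mean is at distance at least $0.15$ from $m_{xx'}$. The same holds for $0$.

Define

$$V(\theta)=c_0\sum_{\{x,x'\}:\,[x,x']=1}\Big(1-\|\theta-m_{xx'}\|^2/0.07^2\Big)_+^2 .$$

The summands have disjoint supports, so A2 holds for a small absolute $c_0$. If all labels are distinct, $V(\theta_S)$ equals $c_0$ when $S$ is a conflicting pair and is zero otherwise.

Let the conflict graph on the parties have $E$ edges and degrees $\deg_j$. Then

$$\phi_j=c_0\left(w_2\frac{\deg_j}{n-1}-w_3\frac{E-\deg_j}{\binom{n-1}2}\right).\tag{5}$$

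Choose $A$ uniformly, and draw the labels from $\mathbb P_{A^c}$. With probability $1-o(1)$, they are distinct and nonzero, and no label in $A$ lies in $W$.

A nonzero label conflicts with half of all labels. A label outside $W=W^\perp$ conflicts with half of $W$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all degrees in $A$ are $(\frac12+o(1))n$ and all others are $(\frac14+o(1))n$. The edge density is then $\frac38+o(1)$, and (5) gives claim 1 with $c=c_0/8$.

For claim 2, condition on $(A,j,j')$ and apply Lemma C.3(b) with $I=\{j,j'\}$. Up to $O(1/n)$, we may replace the law of the labels by $\mathbb P_\emptyset$. Then $(j,j')$ is a uniform ordered pair independent of all estimates, so $\Pr(\psi_j>\psi_{j'})\le\frac12$.

For any semivalue, (5) gives $\phi_j-\phi_{j'}\ge c_0w_2/5$ with probability $1-o(1)$. When in addition $\psi_j\le\psi_{j'}$, the two errors sum to at least this gap. Thus $\mathcal E(w)=\Omega(w_2/\Lambda)=\Omega(\nu_2)$. ∎

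### C.3 Proof of Proposition 5.2

Let $r=\lfloor\frac16\log_2d\rfloor$, $L=\lceil8\log_2n/r\rceil$ and $q=Lr$. Split each label into $L$ chunks in $\mathbb F_2^{2r}$, so that $[x,x']=\sum_l[x^l,x'^{\,l}]$.

Index coordinates by hubs $o_0,\dots,o_L$ and by pairs $(l,a)\in[L]\times\mathbb F_2^{2r}$. This uses $L+1+L4^r\le d$ coordinates for large $n$.

Divide the parties other than $j$ into two types, as evenly as possible. A party with label $x$ forms a symmetric matrix $M$ as follows.

- For type 1, $M$ is the adjacency matrix of the path $o_0,(1,x^1),o_1,\dots,(L,x^L),o_L$.
- For type 2, $M$ is diagonal, with entry $(-1)^{[a,x^l]}$ at $(l,a)$ and zero at the hubs.

In both cases $\|M\|\le2$. The party's dataset is $X=(I-M/2)^{1/2}$ and $y=0$. Party $j$ holds $X=I$ and $y=e_{o_0}$. All Hessians lie between $I$ and $3I$, so A1 holds. The utility $V(\theta)=-\frac12(\theta_{o_L}+1)^2$ satisfies A2.

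Coalitions without $j$ output $0$. For a coalition $S\ni j$ of size $s$,

$$\theta_S=\frac1{2s}\sum_{k\ge0}\Big(\frac1{4s}\sum_{i\in S\setminus\{j\}}M_i\Big)^ke_{o_0}.$$

The negated marginal contribution of $j$ is $(\theta_S)_{o_L}+\frac12(\theta_S)_{o_L}^2$.

Fix $W$ and the type-1 labels, and expand this expression over walks. The expansion converges absolutely, since replacing all entries of the $M_i$ by their absolute values leaves the matrix in parentheses with norm at most $\frac12$. Each term is a nonnegative coefficient times a character of the tuple of type-2 labels.

Let $J$ be the set of type-1 parties, and compare $\mathbb P_J$ with $\mathbb P_{[n]}$. The mean of a character over a group is $1$ if the character is trivial there, and $0$ otherwise. Restricting the type-2 labels to $W$ therefore cannot decrease the mean of any term.

One family of terms increases strictly. At size $3$, with probability at least $1/3$, the coalition contains a type-1 label $x$ and a type-2 label $x'$. Consider the walk that follows the path of $x$ and takes the loop of $x'$ once at each $(l,x^l)$. It contributes

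$$\tfrac16\,12^{-3L}(-1)^{[x,x']}.$$

For $x\in W\setminus\{0\}$, the sign has mean $1$ under $\mathbb P_{[n]}$ and mean $0$ under $\mathbb P_J$. So for every $W$, the two conditional means of $\phi_j$ differ by at least $\Gamma=c\,12^{-3L}/n$.

For Shapley, $\Lambda\asymp(\log n)/n$. Since $L=O(\log n/\log d)$, we have $\Gamma/\Lambda\ge c\,n^{-C/\log d}/\log n$.

Given $W$, the inputs are independent. Lemma C.1(c) and the Efron–Stein inequality bound the conditional standard deviation of $\phi_j$ by $O(\Lambda/\sqrt n)=o(\Gamma)$.

Consider the test that knows $W$ and compares $\psi_j$ with the midpoint of the two conditional means. Except with probability $o(1)$, it is correct whenever $|\psi_j-\phi_j|<\Gamma/4$. By Lemma C.3(a), its two error probabilities sum to at least $1-O(1/n)$. Hence the expected error is $\Omega(\Gamma)$ under one of the two laws. ∎

### C.4 Proof of Proposition 5.3

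The update is $\theta\mapsto(1-\alpha)\theta+\alpha z$. The last party has coefficient $\alpha$, and its $i$th predecessor has coefficient $\alpha(1-\alpha)^i$.

Let $r=\lceil1/\alpha\rceil$. Then $1/r\le\alpha\le2/r$ and $(1-\alpha)^r\ge1/8$. Lemma C.5 applies with $\mathcal S=\{s:s>r\}$ and gives the claim. ∎

### C.5 Proof of Proposition 5.4

**Upper bound.** Lemma C.2(b) gives $\mathbb E|\hat\xi-\xi^*|=O(\tau)$. By Lemma C.1(a,b),

$$\mathbb E|F_{z_j}(\hat\xi)-s\Delta_{j,s}|=O(\tau+s^{-1/2}).$$

Sum over $s\ge2$ with weights $\nu_s$.

**Lower bound.** Prop. 5.1 gives the term $\nu_2$. For the other term, use Lemma C.4 with $B=1$ and $q=\lfloor(d-2)/C_0\rfloor$. Party $j$ holds $(1,0)$.

Split the other parties as evenly as possible into two teams, and give the teams independent uniform labels $X$ and $Y$. Each member independently holds its team's record with probability $p=c_2\tau$, and otherwise holds $0$. The small constant $c_2$ is chosen below.

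*The transcript does not reveal $[X,Y]$.* Fix the two labels. By (1), the density of $\Pi$ relative to its law when all team members hold $0$ is $\prod_i(1+p(g_i-1))$, where $g_i\in[e^{-\epsilon},e^\epsilon]$.

The $i$th factor is itself the density of $\Pi$ relative to its law when only $z_i$ is set to $0$. Its expected logarithm is therefore a KL divergence. This is at most the corresponding $\chi^2$ divergence, and hence at most $3p^2\epsilon^2$. Summing gives

$$I(X,Y;\Pi)\le3np^2\epsilon^2=3c_2^2d.$$

By (1), $X$ and $Y$ are independent given $\Pi$. Call a label *heavy* for a posterior if its probability exceeds $2^{q/2}4^{-q}$. A posterior at KL divergence $\Delta$ from uniform gives the heavy labels mass at most $(\Delta+1/e)/(\frac q2\log2)$.

After removing heavy labels, each posterior has squared Euclidean norm at most $2^{-3q/2}$. The sign matrix has norm $2^q$, so

$$\mathbb E\big|\mathbb E[(-1)^{[X,Y]}\mid\Pi]\big|\le2^{-q/2}+3(3c_2^2d+1)/q\le0.1$$

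for small $c_2$ and large $n$. No rule predicts $[X,Y]$ from $\Pi$ with probability above $0.55$.

*The value does reveal $[X,Y]$.* If $[X,Y]=0$, then $\phi_j=0$. Suppose $[X,Y]=1$, and let $s\ge C/\tau$ with $C$ large.

In a random coalition of size $s$ containing $j$, each team's number of nonzero records has mean in $[0.4sp,0.6sp]$ and variance at most its mean. By Chebyshev's inequality, both counts lie in $[sp/4,sp]$ with probability at least $0.99$. In that event, $\lambda_X,\lambda_Y\ge p/5$ and $D\ge p/8\ge1/s$. The marginal contribution is then at least $cp/s$.

All marginal contributions are nonnegative. By Markov's inequality, with probability at least $0.98$ over the inputs,

$$\phi_j\ge\Gamma:=cp\sum_{s\ge C/\tau}w_s/s.$$

Thresholding $\psi_j$ at $\Gamma/2$ predicts $[X,Y]$ incorrectly with probability at least $0.45$. Hence $|\psi_j-\phi_j|\ge\Gamma/2$ with probability at least $0.4$.

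**Table 1.** For Beta$(a,b)$, we have $w_s\asymp s^{b-1}n^{-b}$ for $s\le n/2$, and the larger sizes have total weight $\Theta(1)$. Direct summation gives:

| Range | $\Lambda$ | $\nu_2$ | $\sum_{s\ge2}\nu_ss^{-1/2}$ |
|---|---|---|---|
| $b<1$ | $\Theta(n^{-b})$ | $\Theta(1)$ | $O(1)$ |
| $b=1$ | $\Theta(\log n/n)$ | $\Theta(1/\log n)$ | $O(1/\log n)$ |
| $1<b<3/2$ | $\Theta(1/n)$ | $\Theta(n^{1-b})$ | $O(n^{1-b})$ |
| $b>3/2$ | $\Theta(1/n)$ | $\Theta(n^{1-b})$ | $O(n^{-1/2})$ |

For Banzhaf and LOO, the last sum is $O(n^{-1/2})$. For these two, and for $b\ge1$, a constant fraction of $\nu$ lies above $C\sqrt n\ge C/\tau$. Since $n^{-1/2}\le\tau\le1$, the bounds match in every row. ∎

### C.6 Proof of Proposition 5.5

Put $g_s=\min\{s^{-1/2},\sqrt d/s\}$, and note that $g_s\ge1/s$.

**Lower bound.** For the loss $\frac12\|\theta-z\|^2$, the learner outputs the coalition mean. Lemma C.5 applies with $\mathcal S=(r,2r]$ and gives

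$$\mathcal E(w)\ge\frac{c}{\sqrt{\log n}}\sum_{r<s\le2r}\nu_sg_s.$$

The $O(\log n)$ choices $r=2,4,8,\dots$ cover all $s\ge3$. Prop. 5.4 covers $\nu_2$ and the terms $\nu_s\tau$ with $s\ge C/\tau$. For the remaining sizes, $\tau\le Cg_s$. Adding these bounds proves the claim.

**Upper bound.** Give budget $\epsilon/3$ to each of the three private computations in the variant. Let $\Xi(h)$ be the fixed point of $\xi\mapsto\mathrm{Proj}_K(T(\xi)+h)$. The map $\Xi$ is $(1-\rho)^{-1}$-Lipschitz, and $\Xi(0)=\xi^*$. Fix $s\ge2$ and a uniform $s$-subset $S$.

*Step 1: a coalition acts as an additive perturbation.* Define

$$Z(\xi)=(T_S-T)(\xi)-(T_S-T)(\xi^*).$$

Then $\xi_S=\Xi(h_S+Z(\xi_S))$. For fixed $\xi$ and a unit vector $e$, the quantity $\langle Z(\xi),e\rangle$ is the mean of $s$ draws without replacement from a centered population bounded by $2|\xi-\xi^*|$.

Let $Q\le2$ be the maximum of $|Z(\xi)|/|\xi-\xi^*|$ over a $(1/s)$-net of $K$ of size at most $(Cs)^{2d}$, with $0/0=0$. Hoeffding's inequality and a $\frac12$-net of directions give $\mathbb EQ^2\le Cd\log s/s$.

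Since $Z$ is $2$-Lipschitz, $|Z(\xi)|\le Q|\xi-\xi^*|+4/s$ on $K$. Cauchy–Schwarz and Lemma C.1(b) yield

$$\mathbb E|\xi_S-\Xi(h_S)|\le C\sqrt{d\log s}\,/s.$$

*Step 2: the perturbation is nearly Gaussian.* Draw $s$ indices with replacement, and replace repeats by uniform unused indices to obtain $S$. Given the pattern of repeats, the two sample sums differ by $\sum_lc_ly_{\sigma(l)}$. Here $\sigma$ is a uniform injection, and $c_l+1$ is the original multiplicity of the $l$th index.

Since $\sum_i y_i=0$, this difference has second moment at most $C\sum_l c_l^2$. The latter sum counts ordered collisions and has mean $s(s-1)/n$. The two sample means therefore differ by $O(n^{-1/2})$ in expectation.

We use Theorem 1.1 of Zhai (2018). For i.i.d. centered vectors $Y_i\in\mathbb R^m$ with covariance $\Sigma$ and $\|Y_i\|\le\beta$, it states that

$$\mathcal W_2\Big(s^{-1/2}\sum_{i\le s}Y_i,\ \mathcal N(0,\Sigma)\Big)\le\frac{5\beta\sqrt m\,(1+\log s)}{\sqrt s}.$$

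With $\Sigma=\frac1n\sum_iy_iy_i^\top$, we obtain

$$\mathcal W_1\big(h_S,\mathcal N(0,\Sigma/s)\big)\le C\sqrt d\,\log s/s+C/\sqrt n.$$

*Step 3: estimating the covariance.* Let $\hat y_i=T_{z_i}(\hat\xi)-\hat\xi$ and $\Sigma'=\frac1n\sum_i\hat y_i\hat y_i^\top$. We have $|\hat y_i-y_i|\le2|\hat\xi-\xi^*|$. Using the same Gaussian coefficients on both families shows that

$$\mathcal W_2(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le2|\hat\xi-\xi^*|.$$

Apply Lemma C.2(a) to the matrices $\hat y_i\hat y_i^\top$. Let $\hat\Sigma$ be the Frobenius projection of the result onto the positive semidefinite matrices with trace at most $\mathrm{diam}(K)^2$. Then $\mathbb E\|\hat\Sigma-\Sigma'\|_F\le C\sqrt d\,\tau$.

The Powers–Størmer inequality bounds $\|\hat\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$ by the trace norm of $\hat\Sigma-\Sigma'$, whose mean is at most $Cd\tau$. At size $s$, replacing $\Sigma$ by $\hat\Sigma$ thus costs at most

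$$C\tau+C\sqrt{d\tau/s}\le Cd^{1/4}\big(\tau+\sqrt d/s\big).$$

For $h\sim\mathcal N(0,\hat\Sigma/s)$, both $\xi_S$ and $\Xi(h)$ are also within $O(s^{-1/2})$ of $\xi^*$ in root mean square. Taking the better of the two bounds gives

$$\mathbb E\,\mathcal W_1\big(\xi_S,\Xi(h)\big)\le Cd^{1/4}\log n\,(\tau+g_s),\tag{6}$$

where the outer expectation is over $\hat\Sigma$.

*Step 4: sampling and solving.* In group $r$, each $F_{z_j}(\Xi(h))$ has variance $O(1/r)$ given $\hat\Sigma$. The average of $r$ draws has Monte Carlo error $O(1/r)$.

For each drawn $h$, let $K_h=\{\xi\in K:|\xi-\hat\xi|\le|h|/(1-\rho)\}$. Apply Lemma C.2(b) to all the maps

$$\xi\mapsto\mathrm{Proj}_{K_h}\big(\hat\xi+h+T(\xi)-T(\hat\xi)\big).$$

Since $\hat\xi=\Xi(\hat\xi-T(\hat\xi))$, the point $\Xi(h+\hat\xi-T(\hat\xi))$ lies in $K_h$. It is therefore the fixed point of this map, and it is within $C|\hat\xi-\xi^*|$ of $\Xi(h)$.

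Party $i$ contributes the vectors $T_{z_i}(\xi)-T_{z_i}(\hat\xi)$. Their concatenation has norm at most the public quantity

$$M=(1-\rho)^{-1}\Big(\sum_h|h|^2\Big)^{1/2}.$$

Each group adds $O(1)$ to $\mathbb EM^2$, so $\mathbb EM=O(\sqrt{\log n})$. Every $\Xi(h)$ is thus approximated with expected error $O(\tau\sqrt{\log n})$.

Combine this with (6), the Monte Carlo error and Lemma C.1(a,b). Summing over $s\ge2$ with weights $\nu_s$ gives $\mathcal E(w)\le Cd^{1/4}\log n\cdot\mathcal R(w)$. ∎
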